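\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Bayesian Time--Varying VARs with Stochastic Volatility:\\
Bernstein--von Mises Theory and the Coverage of Impulse Response Bands}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Time--varying impulse responses are usually estimated by giving the coefficients and volatilities of a VAR a random walk prior, whose innovation covariance is itself estimated. This paper derives the frequentist asymptotics of that procedure, for Gaussian shocks and parameters confined to an arbitrary compact set. We find the limit of the posterior of the innovation covariance, and prove a Bernstein--von Mises theorem in total variation, uniformly over interior dates. The true path may be smooth or may be a random walk. We find that (i) under the customary inverse Wishart prior, the prior scale never washes out and impulse responses are estimated at exactly the rate $T^{-1/6}$, even if the parameters are constant; (ii) the credible bands are then too wide by the universal factor $\sqrt2$, so that 68\% bands cover with probability 84\%; and (iii) a rescaled or shrinkage prior gives the rate $T^{-1/3}$ for smooth paths, with the same factor, and the rate $T^{-1/4}$ with exact coverage for random walks.
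\end{abstract}

\section{Introduction}

Much of the evidence on changes in the transmission of monetary policy comes from vector autoregressions (VARs) with drifting coefficients and stochastic volatility. Following Cogley and Sargent (2005) and Primiceri (2005), the parameters are given a random walk prior, the covariance matrix $Q$ of the steps is given an inverse Wishart prior, and impulse responses are reported with posterior bands. The results are known to be sensitive to the prior on $Q$ (Fr\"uhwirth-Schnatter and Wagner, 2010; Amir-Ahmadi et al., 2020).

A second literature estimates the same objects by kernel smoothing, and has a sampling theory. Giraitis et al.\ (2014, 2018) treat coefficients that follow rescaled random walks, and Petrova (2019) builds a quasi--posterior from a kernel--weighted likelihood. Yan, Gao and Peng (2020, 2021) treat smooth coefficients through a time--varying VMA$(\infty)$ representation, and obtain limit distributions for impulse responses. As they point out, following Giraitis et al., no comparable theory is available for the Bayesian procedure. One would like to know how fast it converges, what the posterior of $Q$ measures, and how often the bands contain the truth.

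The closest results concern two simpler problems. M\"uller and Petalas (2010) consider general likelihoods in which the whole path stays within $O(T^{-1/2})$ of a constant, and approximate the posterior by that of a Gaussian local level model built from the scores. We use the same approximating model. In regression with Gaussian errors, where the posterior is exactly Gaussian given the hyperparameter, frequentist coverage has been studied since Cox (1993). In particular, the conservativeness of a Brownian motion prior for smooth functions is known there (Sniekers and van der Vaart, 2015a,b; Yang et al., 2017), as is the link between such smoothers and kernels (Silverman, 1984).

Neither approach covers the model used in practice. Its log--likelihood is not concave, and the parameters move by an amount of order one. Moreover, the effective number of parameters turns out to be $T^{2/3}$, each informed by only $T^{1/3}$ observations, so the error of a quadratic expansion over the whole sample does not vanish. We therefore use the Markov property of the posterior to confine the path at every date, and make Gaussian approximations only on short stretches of the sample.

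The paper makes three contributions. First, we determine the limit of the posterior of $Q$, as the solution of an explicit variational problem. Second, we prove that the posterior of the parameters at each date is asymptotically normal, centred at a kernel estimator with a matrix--valued exponential kernel. Third, we obtain the exact convergence rate and the limiting coverage of the posterior bands for impulse responses.

Section 2 sets out the model. Section 3 contains the asymptotic theory, Section 4 its implications for empirical work, and Section 5 concludes. Appendix A proves the main results, using lemmas that are stated and proved in Appendix B.

We use the following notation: $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|u\|_M^2=u^\top Mu$; $I_k$ is the identity matrix; inequalities between symmetric matrices refer to the positive semidefinite order; $\tau_t=t/T$; $\|\cdot\|_{TV}$ is the total variation distance; $\to_P$ and $\to_D$ denote convergence in probability and in distribution under the true model.

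\section{Structure of the Bayesian Time--Varying VAR}

Consider the $d$--dimensional model
\begin{equation}\label{model}
x_t=A_0(\theta_t)+\sum_{j=1}^pA_j(\theta_t)x_{t-j}+\omega(\theta_t)\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
where the $\epsilon_t$ are independent $N(0,I_d)$. As in Primiceri (2005), $\omega=\Gamma^{-1}\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\Gamma$ unit lower triangular. The vector $\theta\in\mathbb R^k$ collects the entries of $A_0,\dots,A_p$, the free entries of $\Gamma$, and the $\log\sigma_i$. Let $\ell_t(\theta)$ be the log density of $x_t$ given its past. The likelihood is conditional on the presample.

Let $\mathcal Q$ be the set of positive definite $k\times k$ matrices with a given block--diagonal pattern; a single block is allowed. Under the law $\Pi_0$, the matrix $Q\in\mathcal Q$ has density $\pi$, the vector $\theta_0$ has a fixed nondegenerate normal density $\pi_0$ independently of $Q$, and given both,
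\[
\theta_t-\theta_{t-1}\ \text{ are independent } N(0,Q).
\]
The prior is $\Pi_0$ conditioned on $\theta_0,\dots,\theta_T\in\Theta$, for a compact set $\Theta$. This set may be arbitrarily large, and may incorporate a stability restriction as in Cogley and Sargent (2005). We write $\Pi(\cdot\mid x)$ for the exact posterior.

\begin{assumption}\label{A1}
The data follow \eqref{model} with $\theta_t=\theta_t^0:=\theta^0(\tau_t)$, and are stationary with parameter $\theta^0(0)$ for $t\le0$. The path $\theta^0(\cdot)$ is deterministic or independent of the shocks. It takes values in a compact subset $\Theta_0$ of the interior of $\Theta$, on which the companion matrix $\Phi(\theta)$ has spectral radius less than one.
\end{assumption}

\subsection{Examples of Priors and Paths}

\begin{example}[Prior IW$_b$]
The blocks of $Q$ are independent and inverse Wishart with fixed degrees of freedom. Their scale matrices are the blocks of $T^{-b}\Psi$, where $\Psi\in\mathcal Q$ and $b\ge0$. The customary prior, whose scale is set from a training sample, has $b=0$.
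\end{example}

\begin{example}[Prior S]
The density $\pi$ does not depend on $T$, and $|\log\pi(Q)|\le C\log\{1/\lambda_{\min}(Q)\}$ whenever $\|Q\|$ is small enough. This covers Wishart priors, and normal or Cauchy priors on the standard deviations of the steps (cf.\ Fr\"uhwirth-Schnatter and Wagner, 2010). For such shrinkage priors we set $\Psi=0$.
\end{example}

The next assumption pairs priors with paths. It also defines a number $n$, which will be the order of the number of observations that the posterior uses at each date.

\begin{assumption}\label{A2}
One of the following holds.
\begin{enumerate}
\item[A.] The prior is IW$_b$, and $\theta^0$ is H\"older continuous with an exponent $\alpha\le1$ such that $(1+b)/3<\min\{\alpha,2\alpha/(2\alpha+1)\}$. Put $n=T^{(1+b)/3}$ and $\Xi=\Psi$.
\item[B.] The prior is IW$_1$ or S, and $\theta^0$ is twice continuously differentiable. The block--diagonal part $\Xi$ of $\Psi+\int_0^1\dot\theta^0\dot\theta^{0\top}d\tau$ is nonsingular. Put $n=T^{2/3}$.
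\item[C.] The prior is IW$_b$ with $b>1/2$, or S. The law of $\theta^0$ is absolutely continuous with respect to that of a Brownian motion with a fixed starting point and covariance $Q_0\in\mathcal Q$. Put $n=T^{1/2}$.
\end{enumerate}
\end{assumption}

For the customary prior, Case A requires only $\alpha>1/3$. It thus includes constant parameters, the smooth paths of Yan et al.\ (2020), and Brownian paths. Nonsingularity in Case B is automatic under IW$_1$. Case C includes a Gaussian random walk with step covariance $Q_0/T$, conditioned to stay in $\Theta_0$. This scaling, also used by Giraitis et al.\ (2014), lets the walk move by an amount of order one over the sample.

\subsection{A Variational Problem}

Let $F(\tau)$ be the Fisher information per observation of the stationary VAR with parameter $\theta^0(\tau)$. It is positive definite and is a smooth function of $\theta^0(\tau)$. For $q\in\mathcal Q$, let $P_q(\tau)$ be the positive definite solution of $PF(\tau)P=q$, that is,
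\[
P_q=F^{-1/2}\big(F^{1/2}qF^{1/2}\big)^{1/2}F^{-1/2}.
\]
Define
\begin{equation}\label{V}
V(q)=\frac14\int_0^1\tr\{P_q(\tau)F(\tau)\}\,d\tau+
\begin{cases}
\frac12\tr(q^{-1}\Xi)&\text{in Cases A and B},\\[2pt]
\frac14\int_0^1\tr\{P_q(\tau)^{-1}Q_0\}\,d\tau&\text{in Case C}.
\end{cases}
\end{equation}
The first term is the penalty that the marginal likelihood places on flexibility. The second is the cost of a small $Q$, which comes from the prior, from the movement of the true path, or from both.

\begin{proposition}\label{P1}
Let Assumptions \ref{A1} and \ref{A2} hold. Then $V$ has a unique minimizer $q_*$ on $\mathcal Q$, and $V(q)-V(q_*)\ge c\min\{1,\|q-q_*\|^2\}$ for some $c>0$. In Case C, $q_*=Q_0$.
\end{proposition}

From now on $P(\tau)=P_{q_*}(\tau)$.

\section{Asymptotic Theory}

\subsection{The Posterior Distribution}

If the true path is random, the two theorems of this subsection hold conditionally on almost every path. We start with the covariance of the steps.

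\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. For some $c>0$,
\[
\Pi\big(\|n^2Q-q_*\|\le T^{-c}\mid x\big)\to_P1 .
\]
\end{theorem}

Under the customary prior, $Q$ is therefore close to $T^{-2/3}q_*$. The matrix $q_*$ depends only on $\Psi$ and on the values taken by the information matrix. The speed at which the parameters move plays no part. If they really follow a random walk with step covariance $Q_0/T$, the posterior overstates that covariance by a factor of order $T^{1/3}$.

To describe the posterior of $\theta_t$, let $s_r=\nabla\ell_r(\theta_r^0)$ be the score. With $P$ and $F$ evaluated at $\tau_t$, put
\begin{equation}\label{centre}
W_{tr}=\frac{PF}{2n}\exp\Big(-\frac{|r-t|}{n}PF\Big),\qquad
\widetilde\theta_t=\theta_t^0+\sum_{r=1}^TW_{tr}\big(\theta_r^0-\theta_t^0+F^{-1}s_r\big).
\end{equation}
This is the linearized form of a local likelihood estimator with bandwidth $n/T$ and a two--sided exponential kernel.

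\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $\delta\in(0,1/2)$,
\[
\max_{\delta T\le t\le(1-\delta)T}
\Big\|\Pi(\theta_t\in\cdot\mid x)-N\Big(\widetilde\theta_t,\frac{P(\tau_t)}{2n}\Big)\Big\|_{TV}\to_P0 .
\]
\end{theorem}

\subsection{Impulse Response Functions}

Let $B_j(\theta)$ be the upper left $d\times d$ block of $\Phi(\theta)^j$, multiplied on the right by $\omega(\theta)$. Then $B_j(\theta^0(\tau))$ is the time--varying impulse response of Yan et al.\ (2020). We treat any real measurable function $g(\theta)$ that is continuously differentiable near $\theta^0(\tau)$. Examples are an entry of $B_j$, a volatility, or the long--run mean of inflation.

Fix $\tau\in(0,1)$ and $t=\lfloor\tau T\rfloor$. Let $\widehat g$ be the posterior median of $g(\theta_t)$. For $z>0$, let $\mathcal C_z$ be the equal--tailed credible interval of level $\Pr(|N(0,1)|\le z)$.

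\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\nabla g:=\nabla g(\theta^0(\tau))\ne0$ almost surely. Put $\sigma_g^2=\frac12\nabla g^\top P(\tau)\nabla g$.
\begin{enumerate}
\item The endpoints of $\mathcal C_z$ are $\widehat g\pm z\sigma_gn^{-1/2}+o_P(n^{-1/2})$.
\item In Cases A and B, $\sqrt n\{\widehat g-g(\theta_t^0)\}/\sigma_g\to_DN(0,1/2)$, and
\[
\Pr\{g(\theta_t^0)\in\mathcal C_z\}\to\Pr\big(|N(0,1)|\le\sqrt2\,z\big).
\]
\item In Case C, under the joint law of the path and the shocks, $\sqrt n\{\widehat g-g(\theta_t^0)\}/\sigma_g\to_DN(0,1)$, and the coverage of $\mathcal C_z$ tends to its nominal level.
\end{enumerate}
\end{theorem}

The factor $\sqrt2$ does not depend on the size of the VAR, the date, the horizon or the hyperparameters. Half of the posterior variance accounts for sampling noise. The other half accounts for the movement of a random walk inside the smoothing window. In Case C this movement is present and its size is learned correctly. In Cases A and B the actual movement contributes nothing to first order.

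\section{Implications for Empirical Work}

Table \ref{Tab} summarizes Theorem \ref{T3}.

\begin{table}[h]
\centering
\caption{Convergence rate and limiting coverage. Under prior S, a smooth path must satisfy the nonsingularity condition of Case B.}\label{Tab}
\medskip
\begin{tabular}{lllccc}
\hline\hline
True path&Prior&Rate&68\% band&90\% band&95\% band\\
\hline
H\"older, $\alpha>1/3$&IW$_0$&$T^{-1/6}$&84.0\%&98.0\%&99.4\%\\
Smooth&IW$_b$, $b\le1$&$T^{-(1+b)/6}$&84.0\%&98.0\%&99.4\%\\
Smooth&S&$T^{-1/3}$&84.0\%&98.0\%&99.4\%\\
Random walk&IW$_b$, $b<1/2$&$T^{-(1+b)/6}$&84.0\%&98.0\%&99.4\%\\
Random walk&IW$_b$, $b>1/2$, or S&$T^{-1/4}$&68\%&90\%&95\%\\
\hline\hline
\end{tabular}
\end{table}

First, the customary bands are asymptotically valid, but the estimates converge slowly. On smooth paths the kernel estimator of Yan et al.\ (2020) attains $T^{-2/5}$, against $T^{-1/6}$ here. In Cases A and B, an 83.4\% credible interval is an asymptotic 95\% confidence interval.

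Second, sensitivity to the prior does not disappear in large samples. In Case A, multiplying $\Psi$ by $y$ multiplies $q_*$ by $y^{2/3}$, and the width of every band by $y^{1/6}$. For instance, suppose that the parameters are constant, that $Q$ has one block, and that $\Psi=k_Q^2F^{-1}$, in the spirit of the usual calibration. Minimizing \eqref{V} gives $P=(4k_Q^2)^{1/3}F^{-1}$, so the normal approximation in Theorem \ref{T2} has covariance $\{k_Q^2/(2T)\}^{1/3}F^{-1}$.

Third, dividing the prior scale by $T$ improves the rate for smooth paths and for random walks alike. It requires neither knowledge of which case applies nor any change to the posterior sampler.

\section{Conclusion}

We have obtained the limiting posterior, the convergence rate and the coverage of the Bayesian time--varying VAR with stochastic volatility and estimated step covariance. Under the customary prior, the procedure behaves like an undersmoothed kernel estimator whose bandwidth is set by the prior scale.

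The results are asymptotic, and we have not assessed their accuracy at macroeconomic sample sizes. They concern pointwise bands at interior dates. The proofs use both the compactness of $\Theta$ and the correct specification of the Gaussian likelihood. Removing these two conditions, and allowing abrupt breaks, are natural next steps.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Amir-Ahmadi, P., Matthes, C. and Wang, M.-C. (2020). Choosing prior hyperparameters: with applications to time-varying parameter models. \emph{J. Bus. Econom. Statist.} 38.
\item Cogley, T. and Sargent, T. J. (2005). Drifts and volatilities: monetary policies and outcomes in the post WWII US. \emph{Rev. Econ. Dynam.} 8.
\item Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. \emph{Ann. Statist.} 21.
\item Fr\"uhwirth-Schnatter, S. and Wagner, H. (2010). Stochastic model specification search for Gaussian and partial non-Gaussian state space models. \emph{J. Econometrics} 154.
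\item Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35.
\item Giraitis, L., Kapetanios, G. and Yates, T. (2014). Inference on stochastic time-varying coefficient models. \emph{J. Econometrics} 179.
\item Giraitis, L., Kapetanios, G. and Yates, T. (2018). Inference on multivariate heteroscedastic time varying random coefficient models. \emph{J. Time Series Anal.} 39.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item M\"uller, U. K. and Petalas, P.-E. (2010). Efficient estimation of the parameter path in unstable time series models. \emph{Rev. Econ. Stud.} 77.
\item Petrova, K. (2019). A quasi-Bayesian local likelihood approach to time varying parameter VAR models. \emph{J. Econometrics} 212.
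\item Primiceri, G. E. (2005). Time varying structural vector autoregressions and monetary policy. \emph{Rev. Econ. Stud.} 72.
\item Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Ann. Statist.} 45.
\item Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12.
\item Sniekers, S. and van der Vaart, A. (2015a). Credible sets in the fixed design model with Brownian motion prior. \emph{J. Statist. Plann. Inference} 166.
\item Sniekers, S. and van der Vaart, A. (2015b). Adaptive Bayesian credible sets in regression with a Gaussian process prior. \emph{Electron. J. Stat.} 9.
\item Yan, Y., Gao, J. and Peng, B. (2020). A class of time-varying vector moving average models: nonparametric kernel estimation and application. arXiv:2010.01492.
\item Yan, Y., Gao, J. and Peng, B. (2021). On time-varying VAR models: estimation, testing and impulse response analysis. arXiv:2111.00450.
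\item Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
\end{list}}

\appendix
\section{Appendix: Main Proofs}

\subsection{Notation and Conventions}

Except at the end of the proof of Theorem \ref{T3}, we condition on $\theta^0$. The positive constants $c,C$ may depend on it and may change from line to line, and $T$ is large. Put
\[
J=T^\eta,\qquad a=J^\zeta,\qquad \mathcal Q_T=\{q\in\mathcal Q:a^{-1}I_k\le q\le aI_k\}.
\]
Here $\zeta\in(0,10^{-3}]$ is arbitrary. The number $\eta\in(0,10^{-2}]$ is so small that $J^3n(n/T)^{2\alpha}\le1$ in Case A, and $J^2T^{1/2-b}\le1$ in Case C under IW$_b$. We always write $q=n^2Q$.

In all three cases, $T^{1/3}\le n\le T^{2/3}$, the path $\theta^0$ is H\"older with exponent $1/3$, and
\begin{equation}\label{rough}
\|\theta_t^0-\theta_r^0\|\le a|t-r|^{1/2}/n\qquad\text{for }|t-r|\le3n .
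\end{equation}
In Case C this follows from L\'evy's modulus of continuity.

Write $u_t=\theta_t-\theta_t^0$. An interval $I=\{r,\dots,t\}$ has length $m=t-r$, and $\sum_I$ runs over $r<i\le t$. We call $I$ a \emph{block} if $n\le m\le3n$, and a \emph{string} if $Jn\le m\le3Jn$. Set
\[
L_I=\sum\nolimits_I\{\ell_i(\theta_i)-\ell_i(\theta_i^0)\},\qquad
L_I^G=\sum\nolimits_I\big(s_i^\top u_i-\tfrac12\|u_i\|_F^2\big),
\]
where $F=F(\tau_j)$ for any fixed date $j$ within $3Jn$ of $I$. With $L=L_{\{0,\dots,T\}}$, the posterior density of $Q$ is proportional to $\pi(Q)Z(Q)$, where
\[
Z(Q)=\int 1\{\theta_0,\dots,\theta_T\in\Theta\}\,e^L\,d\Pi_0(\theta\mid Q).
\]
Given end values $v=\sqrt n\,u_r$ and $v'=\sqrt n\,u_t$, the \emph{weight} of a set $\mathcal A$ of paths on $I$ is
\[
Z_I(v,v';\mathcal A)=n^{-k/2}\varphi_{mQ}(\theta_t-\theta_r)\,
E^{\rm br}\big[1_{\mathcal A}\,1\{\theta_i\in\Theta,\ i\in I\}\,e^{L_I}\big].
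\]
Here $\varphi_{mQ}$ is the $N(0,mQ)$ density, and $E^{\rm br}$ averages over the random walk bridge from $\theta_r$ to $\theta_t$. We omit $\mathcal A$ if it contains all paths. The weights of adjacent intervals combine by integrating their product over the common end value. Given $Q$ and the path outside the interior of $I$, the posterior on $I$ is $Z_I(v,v';\cdot)/Z_I(v,v')$. The Gaussian weight $Z_I^G$ is defined in the same way, with $L_I^G$ and without the restriction to $\Theta$.

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{P1}]
The function $V$ is smooth, and tends to infinity when an eigenvalue of $q$ tends to zero or to infinity. In Cases A and B, use $q^{-1}$ as the variable. The second term of \eqref{V} is then linear. The first is an integral of $\tr\{(F^{-1/2}q^{-1}F^{-1/2})^{-1/2}\}$, which has a positive definite Hessian because $y^{-1/2}$ has a positive second derivative. Both claims follow.

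In Case C, put $P_0=P_{Q_0}$. Since $Q_0=P_0FP_0$,
\[
\tr(P_qF)+\tr(P_q^{-1}Q_0)-2\tr(P_0F)=\tr\{(P_q-P_0)P_q^{-1}(P_q-P_0)F\}.
\]
The right side is at least $c\|q-Q_0\|^2$ on compact subsets of $\mathcal Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{L5} we may restrict attention to $q\in\mathcal Q_T$. Cut $\{0,\dots,T\}$ into strings, of which there are at most $T/(Jn)$. By Lemma \ref{L3}(1), restricting all their end values to $\|v\|\le a^7$ changes $Z(Q)$ by a factor $1+o(1)$. On this range, Lemmas \ref{L3}(2) and \ref{L4} give the logarithm of the weight of each string up to $O(a^{15}J^{1/2})$, whatever the end values. Integration over an end value adds $O(\log T)$, and so does the density of the initial value.

Within a string, $F(\tau)$ changes by a relative amount $O((Jn/T)^{1/3})$. The same holds for $P_q(\tau)$, which is the geometric mean of $q$ and $F(\tau)^{-1}$, and so is monotone and homogeneous in $F(\tau)$. We may therefore replace the sum over strings by an integral.

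On $\mathcal Q_T$ we have $\log\pi(Q)=O(\log T)$ under S, and
\[
\log\pi(Q)=-\tfrac12T^{-b}n^2\tr(\Psi q^{-1})+O(\log T)
\]
under IW$_b$. The factor $T^{-b}n^2$ equals $T/n$ in Cases A and B, and is at most $J^{-2}T/n$ in Case C. Hence, with probability tending to one,
\[
\sup_{q\in\mathcal Q_T}\Big|\frac nT\log\{\pi(Q)Z(Q)\}+V(q)\Big|\le Ca^{15}J^{-1/2}\le J^{-2/5}.
\]
By Proposition \ref{P1}, $V-V(q_*)\ge cJ^{-1/5}$ if $\|q-q_*\|>J^{-1/10}$, whereas $V-V(q_*)\le C/J$ if $\|q-q_*\|\le1/J$. Within $\mathcal Q_T$, the posterior odds of the first set against the second are thus at most $T^C\exp(-cJ^{-1/5}T/n)$. Consequently
\begin{equation}\label{qrate}
\Pi(\|q-q_*\|\le J^{-1/10}\mid x)\to_P1 . \qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take the string with ends $t\pm\lceil Jn\rceil$, and $F=F(\tau_t)$. By \eqref{qrate} and Lemma \ref{L3}(1), it suffices to treat the posterior given $q$ and the two end values, uniformly over $\|q-q_*\|\le J^{-1/10}$ and $\|v\|,\|v'\|\le a^7$. By Lemma \ref{L3}(2) we may replace this posterior by its Gaussian counterpart. In the notation of Lemma \ref{L4}, $\theta_t$ is then normal with mean $\bar\theta_t+(Gs)_t$ and covariance $G_{tt}$, where $\bar\theta=\theta^0+\bar u$.

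Use the scalar coordinates of that lemma, where now $\gamma\asymp1/n$. Since $t$ is the centre of the string, \eqref{green} gives
\[
G_{tr}=\tanh(\gamma/2)e^{-\gamma|r-t|}+O(e^{-cJ}).
\]
The leading term sums to one over $r\in\mathbb Z$. The first order condition for $\bar\theta$ is
\[
\mu^{-1}(2\bar\theta_r-\bar\theta_{r-1}-\bar\theta_{r+1})+\bar\theta_r=\theta_r^0,
\]
and its end values are bounded. The homogeneous solutions are $e^{\pm\gamma r}$, so $\bar\theta_t=\sum_rG_{tr}\theta_r^0+O(e^{-cJ})$.

Return to the original coordinates, and note that $F^{-1/2}(F^{1/2}qF^{1/2})^{1/2}F^{1/2}=P_qF$. We obtain $nG_{tt}=P(\tau_t)/2+o(1)$, and the mean equals
\[
\theta_t^0+\sum_{r=1}^TW^q_{tr}\big(\theta_r^0-\theta_t^0+F^{-1}s_r\big)+O(T^Ce^{-cJ}),
\]
where $\|W^q_{tr}-W_{tr}\|\le CJ^{-1/10}n^{-1}e^{-c|r-t|/n}$. Replacing $W^q$ by $W$ changes the mean by $O(aJ^{-1/10}n^{-1/2})=o(n^{-1/2})$. This follows from \eqref{rough} for the terms in $\theta^0$, and from the concentration principle of Appendix B.1 for the scores. All bounds are uniform in $t$, $q$ and the end values, so the two normal laws merge in total variation.
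\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Write $\sqrt n(\widetilde\theta_t-\theta_t^0)=X_T+D_T$, where
\[
X_T=\sqrt n\sum_rW_{tr}F^{-1}s_r,\qquad D_T=\sqrt n\sum_rW_{tr}(\theta_r^0-\theta_t^0).
\]
Given the path, $X_T$ is a sum of martingale differences. With $R=F^{1/2}PF^{1/2}$ at $\tau$, its covariance tends to
\begin{equation}\label{quarter}
\frac14F^{-1/2}\int_{\mathbb R}R^2e^{-2|y|R}\,dy\;F^{-1/2}=\frac{P(\tau)}4 .
\end{equation}
By \eqref{var}, the sum of the outer products of its terms has variance $O(1/n)$. The sum of their fourth moments is also $O(1/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives $X_T\to_DN(0,P/4)$.

In Case A, $D_T=O(\sqrt n(n/T)^\alpha)\to0$. In Case B, the symmetry of the kernel gives $D_T=O(\sqrt n(n/T)^2)\to0$.

In Case C, work first under the Brownian law. Extend the information matrix from $\Theta_0$ to a bounded, uniformly positive definite, Lipschitz function on $\mathbb R^k$. Let $\mathcal G_T$ be generated by the increments of $\theta^0$ outside $[\tau-T^{-1/4},\tau+T^{-1/4}]$. By \eqref{rough}, $D_T$ changes by $o(1)$ almost surely if we restrict its sum to this interval and evaluate $P$ and $F$ at the left endpoint. These matrices are then $\mathcal G_T$--measurable. After summation by parts, the coefficient of $\theta_r^0-\theta_{r-1}^0$ is
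\[
\pm\tfrac12\sqrt n\,e^{-|r-t|PF/n}+O(n^{-1/2}e^{-c|r-t|/n}).
\]
Since $n^2=T$ and $Q_0=PFP$, the modified $D_T$ is centred normal given $\mathcal G_T$, with covariance tending to \eqref{quarter}.

The $\mathcal G_T$ increase to the $\sigma$--field of the whole path, up to null sets. Hence $E(H\mid\mathcal G_T)\to H$ in $L^1$ for every integrable function $H$ of the path. It follows that $P^{-1/2}D_T$ converges, jointly with the path, to an independent $N(0,I_k/4)$ vector, and that this remains true under any absolutely continuous law. Combined with the conditional limit of $X_T$, this shows that $P^{-1/2}(X_T+D_T)$ converges to $N(0,I_k/2)$, independently of the path.

In all cases $\widetilde\theta_t\to_P\theta^0(\tau)$. By Theorem \ref{T2} and the delta method, the posterior law of $\sqrt n\{g(\theta_t)-g(\widetilde\theta_t)\}$ converges weakly, in probability, to $N(0,\sigma_g^2)$. Its quantiles therefore converge. This proves part 1, and also
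\[
\sqrt n\{\widehat g-g(\theta_t^0)\}=\nabla g^\top(X_T+D_T)+o_P(1).
\]
Parts 2 and 3 follow.
\end{proof}

\section{Appendix: Technical Lemmas}

\subsection{Preliminary Lemmas}

We first collect some moment bounds. Let $y_t=(1,x_t^\top,\dots,x_{t-p}^\top)^\top$ and $Y_t=y_ty_t^\top$. By compactness there is a $j_0$ with $\|\Phi(\theta)^{j_0}\|\le1/4$ on $\Theta_0$. By continuity, every product of $j_0$ consecutive companion matrices along the true path then has norm at most $1/2$. Thus $x_t$ is a Gaussian VMA$(\infty)$ process with bounded mean and geometrically decaying coefficients. Telescoping the products, as in Proposition 3.1 of Yan et al.\ (2020), shows that $EY_t$ is within $O(T^{-1/3})$ of its value in the stationary VAR with parameter $\theta_t^0$. In particular, the scores are martingale differences with $Es_ts_t^\top=F(\tau_t)+O(T^{-1/3})$.

If $f_t$ are polynomials of bounded degree and with bounded coefficients, Wick's formula shows that the covariances of $f_t(y_t)$ decay geometrically. Hence
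\begin{equation}\label{var}
\mathrm{Var}\Big\{\sum_tc_tf_t(y_t)\Big\}\le C\sum_tc_t^2 .
\end{equation}

We also use a \emph{concentration principle}. For polynomials of bounded degree in Gaussian variables, every $L^j$ norm is bounded by a constant times the $L^2$ norm (Janson, 1997, Theorem 5.10). Such a polynomial therefore lies within $a^{1/2}$ standard deviations of its mean, except with a probability smaller than any power of $1/T$. The bound holds simultaneously for polynomially many such variables. By passing to a grid, it also holds, up to an error $1/T$, uniformly over a finite--dimensional parameter on which they depend with Lipschitz constant $T^C$. We apply it uniformly over intervals, $q\in\mathcal Q_T$, $F$ and end values.

Lemmas \ref{L1}--\ref{L4} hold on a single event of probability tending to one, uniformly over these quantities. For a sequence $h$ on $I$, write $\|h\|_\infty=\max_I\|h_i\|$ and $[h]=\max_{i\ne j}\|h_i-h_j\|/|i-j|^{1/2}$.

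\begin{lemma}\label{L1}
Let $1\le n'\le n$, and let $I$ have length between $n'$ and $3n'$. Put $U^2=\sum_I\|u_i\|^2$, $\rho=n'[\theta]$ and $S=U+\rho+a$. Then $\sqrt{n'}\|u\|_\infty\le CS$, and for every path in $\Theta$,
\begin{equation}\label{two}
-CU^2-Ca(\rho+a)\le L_I\le-cU^2+Ca(\rho+a).
\end{equation}
If $n'=n$, then \eqref{two} holds for $L_I^G$ and every path in $\mathbb R^k$. Moreover, for paths in $\Theta$,
\begin{equation}\label{quad}
|L_I-L_I^G|\le CS^3\{n^{-1/2}+(Jn/T)^{1/3}\}.
\end{equation}
\end{lemma}

For a block, $S$ always refers to $n'=n$.

\begin{lemma}\label{L2}
For a block $I$, both $Z_I$ and $Z_I^G$ satisfy
\begin{align}
Z_I(v,v';S\ge y)&\le\exp\{Ca^3-c(y^2+\|v\|^2+\|v'\|^2)/a\}&&\text{for all }y\ge0,\ v,\ v',\label{up}\\
Z_I(v,v')&\ge\exp\{-Ca^3-Ca(\|v\|^2+\|v'\|^2)\}&&\text{for }\|v\|,\|v'\|\le T^{1/10}.\label{low}
\end{align}
\end{lemma}

\begin{lemma}\label{L3}
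\begin{enumerate}
\item $\Pi(\max_{0\le t\le T}\sqrt n\|u_t\|>a^7\mid Q,x)\le e^{-a}$.
\item For a string $I$ with $\|v\|,\|v'\|\le a^7$, we have $Z_I(v,v')/Z_I^G(v,v')=1+O(T^{-1/20})$. The two normalized laws on paths are within $O(T^{-1/20})$ in total variation.
\end{enumerate}
\end{lemma}

For the next lemma, label the dates of a string $0,\dots,m$. Let $\mathsf D$ be the $m\times(m-1)$ matrix that takes first differences of a sequence vanishing at $0$ and $m$. Define
\[
G=(\mathsf D^\top\mathsf D\otimes Q^{-1}+I_{m-1}\otimes F)^{-1},\qquad
\mathcal E(u)=\sum_{i=1}^m\big(\|\theta_i-\theta_{i-1}\|^2_{Q^{-1}}+\|u_i\|_F^2\big).
\]
Let $\bar u$ minimize $\mathcal E$ given the end values, and let $\mathcal E_0$ be the minimum when $v=v'=0$. Stack the interior scores in $s$.

\begin{lemma}\label{L4}
Let $I$ be a string and $\|v\|,\|v'\|\le a^7$. Under the normalized Gaussian weight, the interior values of $u$ have law $N(\bar u+Gs,G)$. Furthermore,
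\[
\log Z_I^G(v,v')=-\frac m{4n}\tr(P_qF)-\frac12\mathcal E_0+O(a^{15}J^{1/2}).
\]
Up to $O(a^2J^{1/2})$, the number $\mathcal E_0$ equals $0$ in Case A, $(m/n)\|\dot\theta^0\|^2_{q^{-1}}$ in Case B, and $(m/2n)\tr(P_q^{-1}Q_0)$ in Case C. The derivative may be taken at any date of the string.
\end{lemma}

\begin{lemma}\label{L5}
$\Pi(q\in\mathcal Q_T\mid x)\to_P1$.
\end{lemma}

\subsection{Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{L1}]
By \eqref{rough}, $n'[u]\le\rho+a$. Some date of $I$ has $\|u_i\|\le U/\sqrt{n'}$, and the bound on $\|u\|_\infty$ follows.

Put $\xi_i=Y_i-EY_i$. By \eqref{var} and concentration, the sum of $\xi_i$ over any $l$ consecutive dates has norm at most $C(al)^{1/2}$. We claim that, for every matrix sequence $h$,
\begin{equation}\label{young}
\Big|\sum\nolimits_I\langle h_i,\xi_i\rangle\Big|\le a\big(\sqrt{n'}\|h\|_\infty+n'[h]\big).
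\end{equation}
Bisect $I$ repeatedly, and at each level replace $h$ on each piece by its first value. The coarsest approximation contributes at most $C(an')^{1/2}\|h\|_\infty$. At a level with pieces of length about $l$, there are $O(n'/l)$ pieces, and on each the approximation changes by a constant of norm at most $Cl^{1/2}[h]$. That level contributes at most $Ca^{1/2}n'[h]$. There are $O(\log T)$ levels, which proves \eqref{young}.

The Gaussian log density has the form $\ell_i(\theta)=\langle\chi(\theta),Y_i\rangle$, with $\chi$ smooth on $\mathbb R^k$. Thus
\[
L_I=\sum\nolimits_I\langle h_i,\xi_i\rangle-\sum\nolimits_I\kappa_i(u_i),\qquad
h_i=\chi(\theta_i^0+u_i)-\chi(\theta_i^0),\quad\kappa_i(u_i)=-\langle h_i,EY_i\rangle .
\]
The function $\kappa_i$ is an expected Kullback--Leibler divergence, so its value and gradient vanish at zero. It therefore differs by $O(T^{-1/3}\|u\|^2)$ from its stationary counterpart. The latter is positive for $u\neq0$ and has Hessian $F(\tau_i)$ at zero. By compactness,
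\[
c\|u\|^2\le\kappa_i(u)\le C\|u\|^2,\qquad
\kappa_i(u)=\tfrac12\|u\|_F^2+O\{\|u\|^3+(Jn/T)^{1/3}\|u\|^2\}.
\]
Next, $\|h\|_\infty\le C\|u\|_\infty$ and $[h]\le C([u]+\|u\|_\infty[\theta^0])$. So \eqref{young} is at most $CaS$, and absorbing $CaU$ into the terms in $U^2$ and $a^2$ gives \eqref{two}.

Since $Es_i=0$, we have $s_i^\top u_i=\langle h_i',\xi_i\rangle$, where $h_i'$ is the part of $h_i$ linear in $u_i$. The same bounds hold for $h'$ without any restriction on $u$. This proves \eqref{two} for $L_I^G$. Finally,
\[
\|h-h'\|_\infty\le C\|u\|_\infty^2,\qquad[h-h']\le C(\|u\|_\infty[u]+\|u\|_\infty^2[\theta^0]).
\]
Applying \eqref{young} to $h-h'$ gives $CaS^2n^{-1/2}$. Together with the expansion of $\kappa_i$, this proves \eqref{quad}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $\Delta=\sqrt n(\theta_t-\theta_r)$. The factor in front of $E^{\rm br}$ is $\varphi_{(m/n)q}(\Delta)$, and
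\[
ca^{-k/2}e^{-a\|\Delta\|^2/2}\le\varphi_{(m/n)q}(\Delta)\le a^{k/2}e^{-\|\Delta\|^2/(6a)}.
\]
The bridge is a straight line plus a centred bridge. Let $\rho_0$ be $n[\cdot]$ of the latter, so that $\rho\le\|\Delta\|+\rho_0$. An increment of the centred bridge over $l$ dates has covariance at most $lan^{-2}I_k$. Hence $E^{\rm br}\exp(c_1\rho_0^2/a)\le Cn^2$ for some $c_1\in(0,1/6)$.

We have $-\|\Delta\|^2\le\rho_0^2-\rho^2/2$ and $Ca\rho\le c_1\rho^2/(4a)+C'a^3$. With \eqref{two}, these give
\[
\varphi_{(m/n)q}(\Delta)\,e^{L_I}\le\exp(Ca^3-cS^2/a+c_1\rho_0^2/a).
\]
Since $\|v\|+\|v'\|\le CS$, \eqref{up} follows.

For \eqref{low}, the event $\rho_0\le a$ has probability at least $1/2$. On it, by \eqref{rough}, each of $\|\Delta\|$, $\rho$, $U$ and $\sqrt n\|u\|_\infty$ is at most $C(\|v\|+\|v'\|+a)$. In particular $\|u\|_\infty\to0$, so the path lies in $\Theta$. Now use the lower bound in \eqref{two}. The proof for $Z_I^G$ is the same.
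\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
We use a contour argument of Peierls type. Cut the whole sample, or a string, into blocks, and call their ends grid dates. Let $a^3\le M\le T^{1/10}$. For a string, fix both end values with norm at most $M$, and use either weight. For the whole sample the ends are free. We claim that
\begin{equation}\label{peierls}
\text{the probability that some block has $S>M^2$ is at most $e^{-a}$.}
\end{equation}

Suppose that a block has $S>M^2$. Starting from its own ends, move left and right to the nearest grid dates with $\|v\|\le M$. If there is none on one side, stop at the end of the sample. This gives a run of $j\ge1$ blocks, whose $j-1$ interior grid values all have $\|v\|>M$.

Fix the block and the run, and condition on those end values of the run that were required to have norm at most $M$. By \eqref{up}, integrating over the other grid values, the configuration has weight at most
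\[
\exp\{Ca^3j-cM^4/a-c(j-1)M^2/a\}.
\]
By \eqref{low}, integrating the other grid values over the unit ball, the run has total weight at least $\exp(-Ca^3j-CaM^2)$. If date $0$ is a free end, its density $\pi_0$ changes the ratio by at most a constant, since it is bounded above, and bounded below on $\Theta$. As $M\ge a^3$, the ratio is at most $\exp(-cM^4/a)$. There are $O(T^3)$ choices of block and run, which proves \eqref{peierls}.

Part 1 follows from $M=a^3$ and $\sqrt n\|u\|_\infty\le CS$. For part 2 take $M=a^7$. Both laws put mass at least $1-e^{-a}$ on the paths with $S\le a^{14}$ in every block. These paths lie in $\Theta$. Summing \eqref{quad} over at most $3J$ blocks gives, on these paths,
\[
|L_I-L_I^G|\le Ca^{42}J^{4/3}T^{-1/9}\le T^{-1/20}.
\]
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
Completing the square gives the stated law, and
\begin{equation}\label{gauss}
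\log Z_I^G=-\tfrac12\log\frac{(\det Q)^{m-1}}{\det G}+\tfrac12s^\top Gs+\sum\nolimits_Is_i^\top\bar u_i-\tfrac12\mathcal E(\bar u)+O(\log T).
\end{equation}
Write $F^{1/2}QF^{1/2}=O\,\mathrm{diag}(\mu_1,\dots,\mu_k)O^\top$ with $O$ orthogonal. In the coordinates $O^\top F^{1/2}u$, the problem splits into $k$ scalar problems with $F=1$ and $Q=\mu$. Define $\gamma>0$ by $\mu=4\sinh^2(\gamma/2)$. Then $\gamma=\sqrt\mu\{1+O(\mu)\}$, $ca^{-1/2}\le n\gamma\le Ca^{1/2}$, and $\sum_j\sqrt{\mu_j}=\tr(P_qF)/n$. The three--term recursion for a tridiagonal matrix gives
\begin{equation}\label{green}
\det(\mathsf D^\top\mathsf D+\mu)=\frac{\sinh m\gamma}{\sinh\gamma},\qquad
G_{ij}=\frac{\mu\sinh(i\gamma)\sinh\{(m-j)\gamma\}}{\sinh\gamma\,\sinh m\gamma}\quad(i\le j).
\end{equation}
In each scalar problem, therefore, $0\le G_{ij}\le\tanh(\gamma/2)e^{-\gamma|i-j|}$, and
\begin{equation}\label{trace}
\tr G=\tanh(\gamma/2)(m\coth m\gamma-\coth\gamma)=m\gamma/2+O(1).
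\end{equation}

By \eqref{green}, the first term of \eqref{gauss} is $-(m/2n)\tr(P_qF)+O(\log T)$. By \eqref{trace}, the second has mean $(m/4n)\tr(P_qF)+O(1)$. Its variance is at most $C\|G\|^2\le CaJ$. For the diagonal part this is \eqref{var}. The remaining part is the martingale $\sum_is_i^\top\sum_{j<i}G_{ij}s_j$, to which we apply the Cauchy--Schwarz inequality and the equivalence of the $L^4$ and $L^2$ norms. By concentration, the first two terms add up to $-(m/4n)\tr(P_qF)+O(aJ^{1/2})$.

Taking for $\theta$ the linear interpolation of $\theta^0$ between grid dates shows, by \eqref{rough}, that $\mathcal E_0\le Ca^3J$. An end value can be changed by adding a linear ramp over $\lceil n\rceil$ dates. Since $\mathcal E^{1/2}$ is the norm of an affine function of $u$, this gives $|\mathcal E(\bar u)^{1/2}-\mathcal E_0^{1/2}|\le Ca^{15/2}$. Hence $\mathcal E(\bar u)=\mathcal E_0+O(a^{15}J^{1/2})$. The third term of \eqref{gauss} is centred, with variance at most $C\mathcal E(\bar u)$, so it is $O(a^8J^{1/2})$. This proves the expansion.

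It remains to evaluate $\mathcal E_0$. In Case A, take $\theta$ linear on the whole string. Then
\[
\mathcal E_0\le C(an^2/m+m)(m/T)^{2\alpha}=O(1).
\]
In Case B, Jensen's inequality and the choice $u=0$ give
\[
m^{-1}\|\theta_m^0-\theta_0^0\|_{Q^{-1}}^2\le\mathcal E_0\le\sum_{i=1}^m\|\theta_i^0-\theta_{i-1}^0\|^2_{Q^{-1}} .
\]
Since $n^3=T^2$, both sides equal $(m/n)\|\dot\theta^0\|^2_{q^{-1}}+O(aJm/T)$.

In Case C, stack the $m$ increments of $\theta^0$ in $w$. Minimization gives
\[
\mathcal E_0=w^\top(I_m\otimes Q+\mathsf D\mathsf D^\top\otimes F^{-1})^{-1}w .
\]
Treat $F$ as a fixed parameter, and let $w\sim N(0,I_m\otimes Q_0/T)$. By \eqref{trace}, $\tr(\mu+\mathsf D\mathsf D^\top)^{-1}=\{m\gamma/2+O(1)\}/\mu$. As $T=n^2$, the mean of $\mathcal E_0$ is $(m/2n)\tr(P_q^{-1}Q_0)+O(a)$. As a quadratic form in standard normal variables, $\mathcal E_0$ has operator norm $O(a)$ and trace $O(aJ)$, hence variance $O(a^2J)$. Concentration, uniformly in $F$ and $q$, and the Borel--Cantelli lemma give the claim for almost every Brownian path. Absolute continuity transfers it to $\theta^0$.
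\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
Since $\zeta$ is arbitrary, it suffices to show that the posterior concentrates on $a^{-19}I_k\le q\le a^{19}I_k$. We compare prior masses, in the manner of Ghosal and van der Vaart (2007) and Rousseau and Szab\'o (2017).

\emph{Step 1: the denominator.} The set $\{I_k\le q\le2I_k\}$ has $\Pi_0$--mass at least $e^{-CT/n}$. On it, apply \eqref{low} with all grid values in the unit ball. With probability tending to one,
\begin{equation}\label{den}
\int Z(Q)\pi(Q)\,dQ\ge\exp(-Ca^3T/n).
\end{equation}
For each fixed path, $Ee^L=1$. By Fubini's theorem and Markov's inequality, a set of pairs $(Q,\theta)$ that does not depend on the shocks, and has $\Pi_0$--mass at most $\exp(-a^4T/n)$, has posterior mass $o_P(1)$.

\emph{Step 2: distant paths.} Put $\Lambda=\lambda_{\max}(Q)$ and $n'=\min\{n,\max(1,\Lambda^{-1/2})\}$. Consider the paths in $\Theta$ with $\sum_{t=1}^T\|u_t\|^2>a^4T/n'$. If $\Lambda>1$ there are none, because $\Theta$ is bounded. Otherwise $n'^2\Lambda\le1$. Cut the sample into intervals of length between $n'$ and $3n'$. Under $\Pi_0(\cdot\mid Q)$, the variables $\rho$ of these intervals are independent, and $Ee^{Ca\rho}\le CT^2e^{C'a^2}$. By \eqref{two}, these paths contribute to $Z(Q)$ at most
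\[
\exp\{-(ca^4-Ca^2)T/n'\}.
\]
This is negligible against \eqref{den}, uniformly in $Q$. So the posterior concentrates on
\begin{equation}\label{near}
\sum_{t=1}^T\|u_t\|^2\le a^4T/n' .
\end{equation}

\emph{Step 3: large eigenvalues.} Suppose that $n'\le n/a^9$, so that $\Lambda\ge n'^{-2}$. Condition on $\theta_0$, and project on the leading eigenvector of $Q$. By Anderson's inequality, a centred Gaussian law gives most mass to the centred ball of a given radius. Hence, with $w_t$ a standard Gaussian random walk from zero and any $\beta\in(0,1)$, the prior probability of \eqref{near} given $Q$ is at most
\[
\Pr\Big(\sum w_t^2\le a^4Tn'\Big)\le e^{\beta^2a^4Tn'/2}\,Ee^{-\beta^2\sum w_t^2/2}.
\]
The $j$th smallest eigenvalue of the precision matrix of $(w_t)$ is at most $(\pi j/T)^2$. The last expectation is therefore at most $e^{-c\beta T}$ when $\beta T$ is large. Taking $\beta=c/(a^4n')$ gives the bound
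\[
\exp\{-c'T/(a^4n')\}\le\exp(-c'a^5T/n).
\]
By Step 1, the posterior concentrates on $n'>n/a^9$. There $q\le a^{18}I_k$, and \eqref{near} implies
\begin{equation}\label{near2}
\sum_{t=1}^T\|u_t\|^2\le a^{13}T/n .
\end{equation}

\emph{Step 4: small eigenvalues.} Suppose that $\lambda=\lambda_{\min}(Q)<a^{-19}n^{-2}$. Let $e$ be a corresponding unit eigenvector supported in one block of $Q$. By Step 1, it is enough to show that this event, together with \eqref{near2}, has $\Pi_0$--mass at most $C\exp(-ca^5T/n)$.

In Cases A and B under IW$_b$, the blocks of $T^{-b}Q^{-1}$ have fixed Wishart laws, whose tails are exponential. The mass is at most $C\exp(-ca^{19}T^{-b}n^2)=C\exp(-ca^{19}T/n)$.

In Case B under S, the function $e^\top\theta^0$ is not constant, because $\Xi$ is nonsingular. By compactness, its $L^2$ distance from the constants is bounded below uniformly in $e$. So \eqref{near2} forces $\max_t|e^\top(\theta_t-\theta_0)|\ge c$. Given $Q$, this has prior probability at most $2\exp\{-c/(T\lambda)\}\le2\exp(-ca^{19}T/n)$.

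In Case C, put $l=\lceil a^{14}\sqrt T\rceil$. Under the Brownian law, the matrix
\[
\sum_{t=1}^{T-l}(\theta^0_{t+l}-\theta_t^0)(\theta^0_{t+l}-\theta_t^0)^\top
\]
has mean $l(1-l/T)Q_0$, and its entries have variance $O(l^3/T)$. By concentration and the Borel--Cantelli lemma, almost surely it exceeds $clI_k$ for all large $T$. The right side of \eqref{near2} is $o(l)$. So \eqref{near2} forces the vector with entries $e^\top(\theta_{t+l}-\theta_t)$ to have squared norm at least $cl/4$. Under $\Pi_0(\cdot\mid Q)$ this vector is centred Gaussian. Its covariance has trace at most $Tl\lambda\le a^{-19}l$ and operator norm at most $l^2\lambda$. Gaussian concentration of the norm bounds the probability by
\[
\exp\{-c/(l\lambda)\}\le\exp(-ca^5\sqrt T).
\]
Since $T/n=\sqrt T$, this completes the proof.
\end{proof}

\end{document}
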